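# Learnable Equilibria of Constrained Markov Games: An Online–Offline Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints make the set of correlated equilibria (CE) nonconvex, and it has been unclear which relaxations of CE can be learned when the number $M$ of agents is large. We prove that this is decided by a single agent playing against an adversary. Consider any continuous measure of an agent's equilibrium gap in a one-step game that is quasiconvex once the average behavior of the other agents is fixed. Every gap above its online minimax value can be reached by decentralized agents with $\mathcal O(\log M)$ samples. Every gap below that value requires $2^{M^{\Omega(1)}}$ queries, even for a centralized algorithm with unlimited computation and unrestricted output. We then determine how far budgets must be relaxed to make constrained CE learnable. With $d$ budgets per agent and horizon $H$, a primal-dual algorithm finds an $\epsilon$-CE of a constrained Markov game in polynomial time if budgets may be overspent by the factor $\ln(dH/\epsilon)+5$. Already for $H=1$, the factor $(1-\zeta)\ln(d/\epsilon)$ requires $2^{M^{\Omega(1)}}$ queries, for every $\zeta\in(0,1)$, every $d$ and all small $\epsilon$. In particular, the sample complexity stated by Chen, Ma and Zhou (NeurIPS 2022) cannot be attained by any algorithm.

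## 1 Introduction

A constrained Markov game [1] models agents who compete in a dynamic environment while keeping expected costs, such as power or delay, within budgets. The joint action space grows exponentially with the number of agents, and an algorithm whose sample complexity inherits this growth is said to suffer from the curse of multiagency. Without constraints, the curse is unavoidable for Nash equilibrium (NE) [6, 12, 24]. It disappears for correlated equilibrium (CE), which the agents can reach by running separate online learning algorithms [16, 17, 21].

Chen, Ma and Zhou [13] sought a tractable notion of CE for constrained Markov games. They defined it through feasible stochastic modifications, proved strong duality, and stated a sample complexity free of the curse. Later work showed that constrained CE is PPAD-hard at inverse-polynomial accuracy [7]. Their question therefore remains: which notions of constrained equilibrium are tractable? One may restrict the deviations, tolerate a constant gap, weaken the benchmark or relax the budgets, and each choice gives a different nonconvex problem. **The goal of this work** is a single criterion that decides when such a notion escapes the curse, and at exactly what accuracy.

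One direction is familiar. If each agent can meet its own condition online against an adversary, then all agents can meet their conditions together. The converse is the difficulty. An equilibrium algorithm faces a fixed game and controls all agents. It can revisit any joint action, discard most of its work, and choose the weights of its output in hindsight. Online impossibility results, such as that of [23] for constraints, do not apply to such an algorithm. We show that with many agents these extra powers are of no help.

### 1.1 Our Contributions

We introduce admissible gap functions, which describe a broad family of equilibrium notions, and prove a dichotomy for the whole family (Theorem 1). The online minimax value of the gap is an exact threshold. Above it, $\mathcal O(\log M)$ decentralized samples suffice. Below it, $2^{M^{\Omega(1)}}$ centralized queries are necessary. Thus every online lower bound for an admissible gap becomes an unconditional lower bound for finding equilibria, with no loss in the gap.

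We then apply the dichotomy to the CE of [13]. A primal-dual algorithm with increasing multipliers finds an $\epsilon$-CE of a constrained Markov game while overspending by a factor of at most $\ln(dH/\epsilon)+5$ (Theorem 2). When budgets are proportional to $H$, its sample complexity matches that of unconstrained V-learning up to logarithms (Corollary 5.1). The dichotomy shows that this factor is optimal for $H=1$, including its leading constant (Theorem 3). It also refutes the sample complexity claimed in [13] (Corollary 5.2).

### 1.2 Other Related Work

**Constrained equilibria:** Optimizing welfare over constrained CE is NP-hard [8], and finding any constrained CE is PPAD-complete [7]. The latter result is a conditional barrier at inverse-polynomial constraint tolerance. It does not identify which constant relaxations are tractable.

**Query complexity:** Exponential lower bounds are known for Brouwer fixed points [19], approximate NE [6, 12, 24], exact CE [18], information-value-free CE [3], and CE of bounded support in concave games [2]. Hardness is also known for sparse coarse CE of Markov games [15]. Each of these results treats a particular notion at sufficiently small error. The query bounds have better exponents than ours. Our theorem instead covers a class of notions, reaches the exact threshold for each, and places no bound on the support.

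**Online learning:** Our online game is a form of Blackwell's weak approachability [10], studied by Vieille [25]. Nonconvex online objectives arising from constraints appear in [9, 23]. Logarithmic competitive ratios are well known in online packing [4, 11] and adversarial bandits with knapsacks [20, 22].

## 2 Preliminaries of Constrained Markov Game

There are $M$ agents, $H$ steps, $S$ states and at most $A$ actions per agent. At step $h$, in state $s_h$ and under joint action $a_h$, agent $m$ earns a reward $r^{(m)}_{0,h}(s_h,a_h)\in[0,1]$ and pays costs $r^{(m)}_{j,h}(s_h,a_h)\in[0,1]$ for $j=1,\dots,d$. A joint policy $\pi$ may depend on the history and on a shared random seed, as the output of V-learning does [21]. Its values are
$$V^{(m)}_j(\pi):=\mathbb E_\pi\Big[\sum_{h=1}^H r^{(m)}_{j,h}(s_h,a_h)\Big],\qquad j=0,\dots,d .$$
Agent $m$ has budgets $B^{(m)}_j\in[B,H]$, where $B>0$, and is subject to $V_j^{(m)}(\pi)\le B_j^{(m)}$ for $j\ge1$. The covering constraints of [13] take this form after replacing $r_j$ by $1-r_j$.

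A *stochastic modification* $\phi$ of agent $m$ sees the history and the action recommended to that agent, and replaces this action at random. The resulting policy is $\phi\circ\pi$. As in eqs. (4) and (5) of [13], we call $\phi$ *feasible* if $\phi\circ\pi$ meets the budgets of agent $m$, and define the duality gap
$$D^{(m)}(\pi):=\sup_{\text{feasible }\phi}V_0^{(m)}(\phi\circ\pi)-V_0^{(m)}(\pi).$$

**Definition 2.1 (CE with overspending).** *A policy $\pi$ is a $(\kappa,\epsilon)$-CE if $D^{(m)}(\pi)\le\epsilon$ and $V^{(m)}_j(\pi)\le\kappa B^{(m)}_j$ for all $m$ and all $j\ge1$.*

Exact constrained CE is the case $(\kappa,\epsilon)=(1,0)$. Modifications are always held to the original budgets.

## 3 Learnable Equilibria of Constrained Markov Game

In this section we consider one-step games, that is, $H=S=1$. Lower bounds for these games also apply to algorithms for general Markov games.

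### 3.1 Gap Functions

Fix an action set $\mathcal A$ of size $A$. A *table* $\omega:\mathcal A\to[0,1]^{d+1}$ lists the reward and costs of each action. Fix a nonempty compact convex set $\Omega$ of tables. It may encode structural assumptions, such as the presence of a cost-free action.

An *$\Omega$-game* is given by arbitrary maps $\omega^{(m)}:\mathcal A^{M-1}\to\Omega$. Under the joint action $a$, agent $m$ receives entry $a^{(m)}$ of the table $\omega^{(m)}(a^{(\setminus m)})$. In a *sample*, all agents act once and each sees only its own reward and costs. In a *query*, an algorithm names $a$ and is told the full tables $\omega^{(m)}(a^{(\setminus m)})$ of all agents. One query can simulate one sample.

For $p\in\Delta(\mathcal A)$ and $\omega\in\Omega$, let $p\otimes\omega:=\big(p(b),\,p(b)\,\omega\big)_{b\in\mathcal A}$. This is affine in each argument. Let $\mathcal T$ be the convex hull of these vectors, and let $e_b$ be the point mass at $b$. The *view* of agent $m$ under $\pi\in\Delta(\mathcal A^M)$ is
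$$\mu^{(m)}(\pi):=\mathbb E_{a\sim\pi}\big[e_{a^{(m)}}\otimes\omega^{(m)}(a^{(\setminus m)})\big]\in\mathcal T .$$
The agent's values are linear functions $V_j(\mu)$ of its view, and so are its values under any modification. The *mean table* $\bar\omega(\mu)$ is the linear map with $\bar\omega(p\otimes\omega)=\omega$. It describes the average behavior of the other agents.

**Definition 3.1 (Admissible gap).** *A continuous function $\Gamma:\mathcal T\to\mathbb R$ is admissible if it is quasiconvex on each set $\{\mu:\bar\omega(\mu)=\omega\}$. The gap of a policy is $\Gamma(\pi):=\max_m\Gamma(\mu^{(m)}(\pi))$.*

In words, if two outcomes are acceptable against the same average behavior of the others, then so is a lottery between them. Apart from continuity, the dependence on that average behavior is unrestricted.

External regret and swap regret are admissible because they are convex. More generally, so is any finite maximum of terms
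$$f_1(\bar\omega(\mu))+f_2(\mu),\qquad f_1\text{ continuous},\quad f_2\text{ continuous and convex}.$$
The main example for constrained games takes $f_1$ to be the best feasible value
$$\mathrm{OPT}(\omega):=\max\Big\{\sum_bp(b)\omega(b)_0\;:\;p\in\Delta(\mathcal A),\ \sum_bp(b)\omega(b)_j\le B\ \text{ for all }j\ge1\Big\},\tag{1}$$
which is continuous under Slater's condition. This covers the constrained coarse CE of [7, 8] and its additive, multiplicative and overspending relaxations. The family also covers any other continuous benchmark, and coarse CE for continuous concave utilities of the value vector.

### 3.2 Online Value and the Dichotomy

An *online strategy* consists of a number $T$ of rounds, weights $w\in\Delta([T])$, and rules $p_t=p_t(\omega_1,\dots,\omega_{t-1})\in\Delta(\mathcal A)$. The *online value* of $\Gamma$ is
$$\mathrm{val}(\Gamma):=\inf_{\text{strategies}}\ \sup_{\omega_1,\dots,\omega_T\in\Omega}\ \Gamma\Big(\sum_{t=1}^Tw_t\,p_t\otimes\omega_t\Big).$$
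This quantity involves only one agent.

**Theorem 1 (Dichotomy).** *Fix $\mathcal A$, $\Omega$, an admissible gap $\Gamma$ and a level $\tau\in\mathbb R$. The constants below depend only on these.*

1. *If $\tau>\mathrm{val}(\Gamma)$, there is a decentralized algorithm that, for any $q\in(0,1/2)$ and any $M$-agent $\Omega$-game, uses $\mathcal O(\log(M/q))$ samples and outputs $\pi$ with $\Gamma(\pi)\le\tau$ with probability at least $1-q$.*
2. *If $\tau<\mathrm{val}(\Gamma)$, there is $c>0$ such that the following holds for all large $M$. For every randomized algorithm making at most $2^{M^c}$ queries, there is an $M$-agent $\Omega$-game in which its output $\pi\in\Delta(\mathcal A^M)$ satisfies $\Gamma(\pi)\le\tau$ with probability at most $2^{-M^c}$.*

Away from the threshold there is no intermediate behavior. For example, a centralized quasi-polynomial algorithm at level $\tau$ implies a decentralized logarithmic one at every level above $\tau$.

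For convex $\Gamma$, Blackwell's theorem gives $\mathrm{val}(\Gamma)=\max_\omega\min_p\Gamma(p\otimes\omega)$. Below this level, solutions fail to exist even in some games with constant tables. For the nonconvex gaps created by constraints, solutions can exist below the online value, and Theorem 1 says that they cannot be found efficiently. Item 2 also applies to any gap that dominates an admissible one, which is how we treat $D^{(m)}$.

We sketch the proof of item 2. The game contains random strings, called secrets, attached to the intervals of a line of exponential length. A joint action *knows* an interval if it is correlated with that interval's secret. Its *position* is one step past the largest left endpoint it knows. Each query uncovers at most one new position, so the algorithm's output is concentrated before the end of the line.

The agents are divided into groups. Each group assigns to a joint action an interval containing its position, and reads its tables from the secret of that interval. We show that, whatever the output, some group splits almost all of it into a bounded number of ordered classes, none of which knows the secret of a later class. Averaging over agents in that group turns the classes into the rounds of an online strategy with almost the same gap.

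**Technical novelty.** The algorithm chooses its weights after seeing the answers. There are exponentially many places where the line might need to be cut, but only polynomially many groups, so the cuts cannot be assigned to groups in advance. We let the joint action supply them. If a joint action knows a relevant interval in one group, a further group uses the endpoints of that interval as cuts. Short fingerprints remove irrelevant endpoints. Each failure of the ordering then adds a cut for a constant fraction of the output, and this can happen only a bounded number of times (Lemma B.3).

Three ingredients have precedents. Uncovering nearly orthogonal random vectors one at a time is standard in optimization lower bounds, for example [26]. Running several scales and selecting one by a potential argument is used in [2]. The tracking argument in Lemma A.1 is that of response-based approachability [9].

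## 4 A Primal-Dual Algorithm with Overspending

We return to general Markov games and to all stochastic modifications. The following condition is Slater's condition of [13] with the strict margin removed.

**Assumption 1 (Feasibility).** *For every policy $\pi$, every agent has a feasible modification.*

Write $V^{(m)}:=(V^{(m)}_1,\dots,V^{(m)}_d)$. For multipliers $\lambda^{(m)}\in\mathbb R_+^d$, the function
$$V^{(m)}_\lambda:=V_0^{(m)}-\lambda^{(m)\top}V^{(m)}$$
is the value of agent $m$ in an unconstrained Markov game. As in [13], the primal update computes a CE of this game.

---

**Algorithm 1** Primal-Dual Algorithm with Increasing Multipliers

**Input:** $\epsilon\in(0,H]$. Set $L=H/B$, $\Lambda=\ln(4edH/\epsilon)$ and $T=\lceil L\Lambda\rceil$.

**Initialize:** $\lambda^{(m)}_{0,j}=\epsilon/(2dB_j^{(m)})$ for all $m$ and $j$.

**for** $t=0,\dots,T-1$ **do**

- Find a policy $\pi_t$ such that, for every agent $m$ and every modification $\phi$ of that agent,
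$$V^{(m)}_{\lambda_t}(\phi\circ\pi_t)\le V^{(m)}_{\lambda_t}(\pi_t)+\epsilon/2.\tag{2}$$
- Obtain cost estimates with
$$\max\{0,\,V_j^{(m)}(\pi_t)-B\}\le\widehat V^{(m)}_{t,j}\le V_j^{(m)}(\pi_t).\tag{3}$$
- Set $\lambda^{(m)}_{t+1,j}=\lambda^{(m)}_{t,j}\big(1+\widehat V^{(m)}_{t,j}/(TB^{(m)}_j)\big)$.

**Output:** the policy $\bar\pi$ that draws a public uniform $t\in\{0,\dots,T-1\}$ at the start of each episode and follows $\pi_t$.

---

**Comparison to the existing art.** The algorithm of [13] uses projected dual descent and returns one iterate. If one mixes its iterates instead, a deviating agent can move spending from iterations with low multipliers to iterations with high ones. Our multipliers only increase, so the final multiplier bounds the gain from every such transfer. This update and its analysis are the exponential pricing method of online packing [4, 11], combined here with a CE oracle. What is new is that no equilibrium algorithm can improve on it without incurring the curse.

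## 5 Convergence Analysis and Sample Complexity

**Theorem 2 (Overspending bound).** *Under Assumption 1, the output of Algorithm 1 is a $(\ln(dH/\epsilon)+5,\ \epsilon)$-CE. This holds even when modifications observe the public index $t$.*

For the primal update we use the following guarantee [21, Theorem 7]. In a Markov game with rewards in $[0,1]$, V-learning uses $\widetilde{\mathcal O}(H^5SA^2\epsilon^{-2})$ episodes and polynomial time. With probability at least $1-q$, it outputs a policy from which no agent gains more than $\epsilon$ by a modification. Here $\widetilde{\mathcal O}$ hides logarithmic factors, including those in $M$ and $1/q$. Deterministic and stochastic modifications are equivalent in this unconstrained statement [13, Theorem 1].

**Corollary 5.1 (Sample complexity).** *Under Assumption 1, a $(\ln(dH/\epsilon)+5,\ \epsilon)$-CE can be learned with probability at least $1-q$ from $\widetilde{\mathcal O}\big((H/B)^3H^5SA^2\epsilon^{-2}\big)$ episodes. The running time is polynomial in $M,d,H,S,A,1/B,1/\epsilon$ and $\log(1/q)$.*

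The matching lower bound holds even if every agent has a *free action*, whose reward and costs are always zero. Such games satisfy Slater's condition and have an exact constrained NE [1], which is a $(1,0)$-CE.

**Theorem 3 (Optimality of the overspending factor).** *For every $\zeta\in(0,1)$ there is $\epsilon_\zeta>0$ with the following property. For all $d\ge1$ and $\epsilon\in(0,\epsilon_\zeta]$, there are an action set $\mathcal A$, a budget $B>0$ and $c>0$ such that, for all large $M$, every algorithm making at most $2^{M^c}$ queries finds a*
$$\big((1-\zeta)\ln(d/\epsilon),\ \epsilon\big)\text{-CE}$$
*with probability at most $2^{-M^c}$ in some $M$-agent one-step game. In this game each agent has action set $\mathcal A$, a free action, and $d$ budgets equal to $B$.*

The action set and the budget do not depend on $M$. Theorem 3 therefore excludes every sample bound that is polynomial in $M$, whatever its dependence on the other parameters.

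**Corollary 5.2.** *No algorithm has the guarantee stated in Corollary 5.1 of [13], even with one constraint per agent.*

The error in [13] lies in the bound on constraint violation. Their eq. (41) is derived for a comparison multiplier that is fixed across iterations, but it is then applied to one that depends on $\pi_t$. Their strong duality theorem is unaffected.

## 6 Conclusion

For admissible gaps, the online value is the exact threshold for breaking the curse of multiagency. For constrained CE, logarithmic overspending suffices in every Markov game satisfying Assumption 1, and it is necessary already in one-step games. **Limitations:** The exponent $c$ depends on the gap and the level, and we do not obtain $2^{\Omega(M)}$. The general dichotomy concerns one-step games and query complexity. We do not know whether quasiconvexity can be dropped, or whether the factor $H$ inside the logarithm of Theorem 2 is needed.

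# Appendix

Norms are Euclidean unless indicated, and $\varrho\ge1$ is an upper bound on the diameter of $\mathcal T$. We use the inequalities
$$\|p\otimes\omega-p\otimes\omega'\|\le\|\omega-\omega'\|,\qquad \|p\otimes\omega-p'\otimes\omega\|\le\tfrac{\varrho}{2}\|p-p'\|_1.\tag{4}$$
Changing a $\mathcal T$-valued random variable on an event of probability $x$ moves its mean by at most $\varrho x$. So does conditioning on the complement of that event.

## A Online Strategies with Look-Ahead

We first show that seeing the current table is of little use in rounds of small weight.

**Lemma A.1.** *Let $\eta\in(0,1)$, and let $\iota:F\to\Omega$ be a map from a finite set whose image is a $\sqrt\eta$-net of $\Omega$. Let $w\in\Delta([r])$ and $P_1,\dots,P_r:F^r\to\Delta(\mathcal A)$. Suppose $P_t(\sigma)$ depends only on $\sigma_1,\dots,\sigma_t$, and only on $\sigma_1,\dots,\sigma_{t-1}$ when $w_t>\eta$. Then there is an online strategy with weights $w$ such that, for every $\omega_1,\dots,\omega_r\in\Omega$, some $\sigma\in F^r$ satisfies*
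$$\Big\|\sum_tw_t\,p_t\otimes\omega_t-\sum_tw_t\,P_t(\sigma)\otimes\iota(\sigma_t)\Big\|\le(\varrho+1)\sqrt\eta .$$

*Proof.* The strategy constructs auxiliary tables $\omega'_t$, chooses $\sigma_t$ with $\|\iota(\sigma_t)-\omega'_t\|\le\sqrt\eta$, and maintains
$$Z_t:=\sum_{i\le t}w_i\big(P_i(\sigma)\otimes\omega'_i-p_i\otimes\omega_i\big).$$
By the assumption on $P_i$, the vector $Z_t$ is known at the end of round $t$.

If $w_t>\eta$, then $P_t(\sigma)$ is known before round $t$. Play $p_t=P_t(\sigma)$ and afterwards set $\omega'_t=\omega_t$. This gives $Z_t=Z_{t-1}$.

If $w_t\le\eta$, consider $f(p,\omega):=\langle Z_{t-1},p\otimes\omega\rangle$. By the minimax theorem there is a pair $(p_t,\omega'_t)$ with $f(p,\omega'_t)\le f(p_t,\omega)$ for all $p$ and $\omega$. Play this $p_t$. Then $\langle Z_{t-1},Z_t-Z_{t-1}\rangle\le0$, so $\|Z_t\|^2\le\|Z_{t-1}\|^2+\varrho^2\eta w_t$.

Summing gives $\|Z_r\|\le\varrho\sqrt\eta$. By eq. (4), replacing every $\omega'_t$ by $\iota(\sigma_t)$ adds an error of at most $\sqrt\eta$. □

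## B The Hard Game and Its Properties

Fix constants $\eta,\gamma,\delta_0\in(0,1)$, a space $F=\mathbb F_2^k$ with $k\ge1$, and a map $\iota:F\to\Omega$. Their values are chosen in Appendix C.2. Put
$$s_0:=\lceil8/\eta\rceil+2,\qquad s:=s_0^2,\qquad J:=\lceil s_0/\gamma\rceil,\qquad R:=8A/\delta_0^2 .$$
Let $n$ be sufficiently large in terms of these constants, and set $N:=2^n$ and $K:=n^2$. Asymptotic notation refers to $n\to\infty$.

### B.1 Construction

**Intervals.** The *positions* are $0,\dots,N-1$. An *interval* is $[u,v)$ with integers $0\le u<v\le N$, and its *endpoints* are $u$ and $v$. It is *dyadic* if it has the form $[i2^l,(i+1)2^l)$.

**Groups.** A *filter* is a pair $f=(\ell,Y)$, where $\ell$ is one of the first $n^3$ primes and $Y$ is a set of at most $s_0$ residues modulo $\ell$. It *accepts* an integer $u$ if $u\bmod\ell\in Y$. For each sequence $g=(f_1,\dots,f_j)$ of filters with $1\le j\le J$, create a *group* of $K$ agents, also denoted by $g$. The primes are at most $n^4$, so there are at most $n^3(n^4+1)^{s_0}$ filters. Hence the number of agents is at most $n^C$ for a constant $C$.

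**Secrets.** For every group $g$, interval $I$ and agent $m\in g$, draw $\sigma_{g,I}(m)\in F$ independently and uniformly.

**Knowledge.** A *character* $\chi$ assigns an element $\chi_I\in F$ to each interval and is nonzero on at most $s$ intervals. These intervals form its *support*. For $m\in g$ and a joint action $a$, define
$$\psi_{g,\chi}(m):=(-1)^{\sum_I\langle\chi_I,\sigma_{g,I}(m)\rangle},\qquad \mathrm{cor}_{g,\chi}(a):=\max_{b\in\mathcal A}\Big|\frac1K\sum_{m\in g}\mathbb 1\{a^{(m)}=b\}\,\psi_{g,\chi}(m)\Big| .$$
There are $2^{\mathcal O(n)}$ characters.

A *point* is a pair $z=(a,\delta)$ with $\delta\in[\delta_0,2\delta_0]$. It *displays* $\chi$ in $g$ if $\mathrm{cor}_{g,\chi}(a)\ge\delta$. Let $\mathcal K_g(z)$ be the union of the supports of the characters it displays in $g$. With $\max\emptyset=-1$, set
$$\mathrm{pos}(z):=\min\Big\{N-1,\ 1+\max\big\{u:[u,v)\in\mathcal K_g(z)\text{ for some }g,v\big\}\Big\}.$$

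**Cuts.** Let $E_\emptyset(z)$ be the set of endpoints of the $n+1$ dyadic intervals containing $\mathrm{pos}(z)$. For a group $g$, let $E_g(z)$ be the set of endpoints of the intervals in $\mathcal K_g(z)$. The *cuts* of $g=(f_1,\dots,f_j)$ are
$$\mathcal C_g(z):=\{0,N\}\cup\bigcup_{i=1}^j\big\{u\in E_{(f_1,\dots,f_{i-1})}(z): f_i\text{ accepts }u\big\}.$$
Let $I_g(z):=[u,v)$, where $u$ is the largest cut at most $\mathrm{pos}(z)$ and $v$ is the smallest cut greater than $\mathrm{pos}(z)$.

**Tables.** For $m\in g$, put $\widetilde\omega^{(m)}(z):=\iota\big(\sigma_{g,I_g(z)}(m)\big)$. An agent's table must not depend on its own action. We therefore fix $b_0\in\mathcal A$ and define
$$\omega^{(m)}(a^{(\setminus m)}):=\mathbb E_\delta\,\widetilde\omega^{(m)}\big((b_0,a^{(\setminus m)}),\delta\big),$$
where $\delta$ is uniform on $[\delta_0,2\delta_0]$. Since $\Omega$ is convex, this is an $\Omega$-game for every choice of secrets.

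### B.2 Properties

Let $\mathcal E$ be the event that, for all groups $g$ and all distinct characters $\chi,\chi'$, including the zero character,
$$\Big|\frac1K\sum_{m\in g}\psi_{g,\chi}(m)\psi_{g,\chi'}(m)\Big|\le\delta_0^2/8 .\tag{5}$$
The summands are independent uniform signs. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-e^{-\Omega(n^2)}$.

For a policy $\pi$, let $\nu_\pi$ be the law of $z=(a,\delta)$ when $a\sim\pi$ and $\delta$ is independent and uniform.

**Lemma B.1.** *On $\mathcal E$, we have $|\mathcal K_g(z)|\le sR$ for all $g$ and $z$. Moreover, for all $\pi$ and $m$,*
$$\big\|\mu^{(m)}(\pi)-\mathbb E_{\nu_\pi}[e_{a^{(m)}}\otimes\widetilde\omega^{(m)}(z)]\big\|\le\varrho\gamma .$$

*Proof.* Fix $a$, $g$ and $b$, and use the inner product on $\mathbb R^g$ normalized by $1/K$. Suppose that $y$ vectors $\psi_{g,\chi}$ have inner product at least $\delta_0/2$ in absolute value with $(\mathbb 1\{a^{(m)}=b\})_{m\in g}$. Add them with the corresponding signs. Cauchy–Schwarz and eq. (5) give
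$$y^2\delta_0^2/4\le y+y^2\delta_0^2/8,$$
so $y\le8/\delta_0^2$. Summing over $b$, at most $R$ characters have $\mathrm{cor}_{g,\chi}(a)\ge\delta_0/2$. This proves the first claim.

Now replace $a^{(m)}$ by $b_0$. Only correlations in the group of $m$ change, each by at most $1/K<\delta_0/2$. Hence only the above $R$ characters can change their display status. Each does so for a set of thresholds $\delta$ of length at most $1/K$. The table $\widetilde\omega^{(m)}(z)$ depends on $z$ only through the displayed characters. It therefore changes with probability at most $R/(K\delta_0)\le\gamma$. □

Say that $a$ *leaks at $t$* if $\mathrm{cor}_{g,\chi}(a)\ge\delta_0/2$ for some $g$ and some $\chi$ whose support contains an interval with left endpoint at least $t$.

**Lemma B.2.** *For any algorithm making at most $N-2$ queries, with probability $1-e^{-\Omega(n^2)}$ its output satisfies*
$$\pi(\{a:a\text{ leaks at }N-1\})\le\gamma.\tag{6}$$

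*Proof.* Call $u$ the *date* of the secrets $\sigma_{g,[u,v)}$. Suppose that $a$ is determined by the secrets of date less than $t$ and by independent randomness. Conditionally on these, each $\psi_{g,\chi}$ in the definition of leaking at $t$ is a uniform sign vector. By Hoeffding's inequality and a union bound, $a$ leaks at $t$ with probability at most
$$\beta_n:=2^{\mathcal O(n)}e^{-K\delta_0^2/8}.$$

Define the game $\mathcal G_t$ as in Appendix B.1, except that a character can be displayed only if all intervals in its support have left endpoint less than $t$. In $\mathcal G_t$ every position is at most $t$. Thus $\mathcal G_t$ is determined by the secrets of date at most $t$.

If $a$ does not leak at $t$, then $\mathcal G_t$ and the true game answer the query $a$ identically. Indeed, the answer involves only joint actions that differ from $a$ in at most one coordinate. Their correlations with the excluded characters are below $\delta_0/2+1/K<\delta_0$.

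Run the algorithm, answering its $t$-th query from $\mathcal G_t$. That query depends only on the algorithm's coins and on secrets of date less than $t$, so it leaks at $t$ with probability at most $\beta_n$. This run therefore agrees with the true run except with probability $N\beta_n$.

The output of this run depends only on the coins and on secrets of date at most $N-2$. Hence the left side of eq. (6) has expectation at most $\beta_n$ in this run. Markov's inequality bounds the total failure probability by $(N+1/\gamma)\beta_n$. □

The next lemma is the main step. It is a deterministic statement about every policy satisfying eq. (6).

**Lemma B.3.** *Suppose that $\mathcal E$ holds and $\pi$ satisfies eq. (6), and write $\nu=\nu_\pi$. There are a group $g$, distinct intervals $I_1,\dots,I_r$ with $r\le s$, and a set $G$ of points with $\nu(G)\ge1-3\gamma$, such that the classes $G_t:=\{z\in G:I_g(z)=I_t\}$ have the following properties.*

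1. *The classes $G_1,\dots,G_r$ partition $G$.*
2. *If $z\in G_t$ and $t'>t$, then $I_{t'}\notin\mathcal K_g(z)$.*
3. *If $z\in G_t$ and $\nu(G_t)>\eta/2$, then $I_t\notin\mathcal K_g(z)$.*

*Proof.* **Step 1: choosing the endpoints.** Give the positions the distribution of $\mathrm{pos}(z)$ under $\nu$. We mark dyadic intervals one at a time, and call a position covered once it lies in a marked interval. While the uncovered positions have mass greater than $\eta/4$, mark an inclusion-minimal dyadic interval whose uncovered part has mass greater than $\eta/4$. Fewer than $4/\eta$ intervals are marked.

Call each newly covered part a *cell*, and let the final uncovered set be one more cell. If a marked interval is not a singleton, then by minimality each of its halves had uncovered mass at most $\eta/4$. So every cell either has mass at most $\eta/2$ or is a marked singleton.

Let $\Theta$ consist of $0$, $N$ and the endpoints of the marked intervals. Then $|\Theta|\le s_0$. List all intervals with both endpoints in $\Theta$ as $I_1,\dots,I_r$, by increasing left endpoint, breaking ties by decreasing right endpoint.

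**Step 2: choosing the filters.** Let $g_0=\emptyset$. Suppose that $g_{i-1}=(f_1,\dots,f_{i-1})$ has been chosen, where $i\le J$. By Lemma B.1, for large $n$ we have $|E_{g_{i-1}}(z)|\le2n+2$ for all $z$.

Consider the filter $(\ell,\Theta\bmod\ell)$, with $\ell$ uniform among the first $n^3$ primes. It accepts all of $\Theta$. Say that it *errs* at $z$ if it accepts an element of $E_{g_{i-1}}(z)\setminus\Theta$. A nonzero integer of absolute value at most $2^n$ has at most $n$ prime divisors. Hence, for each $z$, the filter errs with probability at most
$$(2n+2)s_0n/n^3\le\gamma/J .$$
Fix a prime for which it errs on a set of $\nu$-mass at most $\gamma/J$. This defines $f_i$ and $g_i$.

**Step 3: choosing the group.** For $j=1,\dots,J+1$, put
$$\mathcal C_j(z):=\{0,N\}\cup\Big(\Theta\cap\bigcup_{i=0}^{j-1}E_{g_i}(z)\Big).$$
If no filter errs at $z$, then $\mathcal C_j(z)=\mathcal C_{g_j}(z)$ for all $j\le J$. For each $z$, the sets $\mathcal C_j(z)$ form an increasing chain in $\Theta$. Therefore
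$$\sum_{j=1}^J\nu\big(\mathcal C_{j+1}\ne\mathcal C_j\big)\le s_0 .$$
Choose $j$ whose term is at most $s_0/J\le\gamma$, and set $g:=g_j$.

Let $G$ be the set of points $z=(a,\delta)$ such that no filter errs at $z$, $\mathcal C_{j+1}(z)=\mathcal C_j(z)$, and $a$ does not leak at $N-1$. Then $\nu(G)\ge1-3\gamma$. Every $z\in G$ satisfies
$$\Theta\cap\big(E_\emptyset(z)\cup E_g(z)\big)\subseteq\mathcal C_g(z)\subseteq\Theta,\tag{7}$$
$$u<\mathrm{pos}(z)\quad\text{for all }[u,v)\in\mathcal K_g(z).\tag{8}$$
Eq. (8) holds because $z$ knows no interval with left endpoint $N-1$, so the truncation in the definition of $\mathrm{pos}(z)$ has no effect.

**Step 4: checking the properties.** Property 1 follows from the second inclusion in eq. (7).

For property 2, let $z\in G_t$ with $I_t=[u,v)$, and suppose that $I_{t'}=[u',v')\in\mathcal K_g(z)$. By eq. (7), both $u'$ and $v'$ are cuts. By eq. (8) and the definition of $u$, we have $u'\le u$. If $u'=u$, then $v'$ is a cut greater than $u$. Since $u$ and $v$ are consecutive cuts, $v'\ge v$. In either case $t'\le t$.

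For property 3, eq. (7) shows that $I_g(z)$ is contained in every marked interval containing $\mathrm{pos}(z)$. Thus the positions of two points in the same class belong to exactly the same marked intervals, and so lie in the same cell. If $\nu(G_t)>\eta/2$, this cell is a marked singleton $\{u\}$. Then $I_t=[u,u+1)$ and $\mathrm{pos}(z)=u$ on $G_t$. Eq. (8) gives $I_t\notin\mathcal K_g(z)$. □

## C Proof of Theorem 1

### C.1 Proof of item 1

Fix an online strategy that guarantees a gap $\tau'<\tau$. By uniform continuity, choose $\eta\in(0,1)$ such that $\Gamma$ changes by at most $\tau-\tau'$ over distances up to $(\varrho+1)\eta$.

In round $t$, agent $m$ applies the strategy to its own estimates $\widehat\omega^{(m)}_1,\dots,\widehat\omega^{(m)}_{t-1}$ and obtains $p_t^{(m)}$. For $n_0$ samples it independently plays
$$\widetilde p_t^{(m)}:=(1-\eta)p_t^{(m)}+\eta\,\mathrm{Unif}(\mathcal A).$$
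Let $\omega_t^{(m)}\in\Omega$ be its expected table under the other agents' mixed actions in this round.

To estimate entry $b$ of this table, the agent averages its observed vectors multiplied by $\mathbb 1\{a^{(m)}=b\}/\widetilde p^{(m)}_t(b)$. Given the earlier rounds, these terms are independent and unbiased, with coordinates in $[0,A/\eta]$. Let $\widehat\omega_t^{(m)}$ be the projection of the estimated table onto $\Omega$. By Hoeffding's inequality and a union bound, $n_0=\mathcal O(\log(M/q))$ ensures that, with probability at least $1-q$, we have $\|\widehat\omega_t^{(m)}-\omega_t^{(m)}\|\le\eta$ for all $m$ and $t$.

Output $\pi=\sum_tw_t\prod_m\widetilde p_t^{(m)}$. The view of agent $m$ is $\sum_tw_t\,\widetilde p_t^{(m)}\otimes\omega_t^{(m)}$. By eq. (4), it lies within $(\varrho+1)\eta$ of $\sum_tw_t\,p_t^{(m)}\otimes\widehat\omega_t^{(m)}$, whose gap is at most $\tau'$. Hence $\Gamma(\pi)\le\tau$. The number of rounds does not depend on $M$. □

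### C.2 Proof of item 2

Choose $\xi>0$ with $\tau+2\xi<\mathrm{val}(\Gamma)$. Choose $\alpha\in(0,1]$ such that $\Gamma$ changes by at most $\xi$ over distances up to $\alpha$. Set
$$\eta:=\Big(\frac{\alpha}{2(\varrho+1)}\Big)^2,\qquad\gamma:=\frac{\alpha}{6\varrho}.$$
Choose $F=\mathbb F_2^k$ and $\iota:F\to\Omega$ whose image is a $\sqrt\eta$-net. The constant $s$ of Appendix B depends only on $\eta$, so we may set
$$\delta_0:=\frac{\alpha}{6\varrho A|F|^s}.$$

**Claim.** *On $\mathcal E$, every $\pi$ satisfying eq. (6) has $\Gamma(\pi)>\tau$.*

Suppose instead that $\Gamma(\pi)\le\tau$. Take $g$, $I_1,\dots,I_r$ and $G$ from Lemma B.3. We construct an online strategy whose gap is at most $\tau+2\xi$.

**Conditioning.** Let $w_t:=\nu(G_t)/\nu(G)$. For $m\in g$, let $p^{(m)}_t$ be the law of $a^{(m)}$ given $G_t$. If $w_t=0$, use the uniform distribution. Define the *type* of $m$ as
$$\sigma^{(m)}:=\big(\sigma_{g,I_1}(m),\dots,\sigma_{g,I_r}(m)\big)\in F^r .$$
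Then
$$\widetilde\mu^{(m)}:=\mathbb E_\nu\big[e_{a^{(m)}}\otimes\widetilde\omega^{(m)}(z)\,\big|\,G\big]=\sum_tw_t\,p_t^{(m)}\otimes\iota(\sigma^{(m)}_t).$$
By Lemmas B.1 and B.3, this is within $4\varrho\gamma\le\alpha$ of $\mu^{(m)}(\pi)$. Hence $\Gamma(\widetilde\mu^{(m)})\le\tau+\xi$.

**Averaging over a type.** Identify each $\chi\in F^r$ with a character supported in $\{I_1,\dots,I_r\}$. For $\sigma\in F^r$,
$$|F|^r\,\mathbb 1\{\sigma^{(m)}=\sigma\}=\sum_{\chi\in F^r}(-1)^{\langle\chi,\sigma\rangle}\psi_{g,\chi}(m).\tag{9}$$
Let $h(\sigma)$ be the average of the left side over $m\in g$. Applying eq. (5) with $\chi'=0$ gives
$$|h(\sigma)-1|\le|F|^s\delta_0<1.\tag{10}$$
In particular, every type occurs. Let $\bar P_t(\sigma)$ be the average of $p_t^{(m)}$ over the agents of type $\sigma$.

For all these agents, $\widetilde\mu^{(m)}$ has the same mean table $\sum_tw_t\iota(\sigma_t)$. Admissibility therefore gives
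$$\Gamma\Big(\sum_tw_t\,\bar P_t(\sigma)\otimes\iota(\sigma_t)\Big)\le\tau+\xi\qquad\text{for every }\sigma\in F^r.\tag{11}$$

**Removing dependence on the future.** Call an index $t'$ *forbidden for $t$* if $t'>t$, or if $t'=t$ and $w_t>\eta$. Since $\nu(G)\ge1/2$, the condition $w_t>\eta$ implies $\nu(G_t)>\eta/2$. By Lemma B.3, no point of $G_t$ displays in $g$ a character that is nonzero at an index forbidden for $t$.

For $w_t>0$ and $b\in\mathcal A$, eq. (9) yields
$$h(\sigma)\bar P_t(\sigma)(b)=\sum_{\chi\in F^r}(-1)^{\langle\chi,\sigma\rangle}\ \mathbb E_\nu\Big[\frac1K\sum_{m\in g}\mathbb 1\{a^{(m)}=b\}\psi_{g,\chi}(m)\ \Big|\ G_t\Big].$$
If $\chi$ is nonzero at a forbidden index, its term has absolute value at most $2\delta_0$. The other terms do not depend on the forbidden coordinates of $\sigma$.

Let $\sigma'$ be $\sigma$ with those coordinates set to zero, and define $P_t(\sigma):=\bar P_t(\sigma')$. The last display changes by at most $4|F|^s\delta_0$ when $\sigma$ is replaced by $\sigma'$. Applying eq. (10) to both $\sigma$ and $\sigma'$, we obtain
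$$|P_t(\sigma)(b)-\bar P_t(\sigma)(b)|\le6|F|^s\delta_0 .$$
This also holds when $w_t=0$, since $\bar P_t$ is then constant. By eq. (4), replacing every $\bar P_t$ by $P_t$ moves the argument of $\Gamma$ in eq. (11) by at most $3\varrho A|F|^s\delta_0=\alpha/2$.

The maps $P_t$ satisfy the hypotheses of Lemma A.1. That lemma gives an online strategy whose outcome, on every input sequence, lies within $\alpha/2+\alpha/2$ of the argument of $\Gamma$ in eq. (11) for some $\sigma$. Its gap is at most $\tau+2\xi<\mathrm{val}(\Gamma)$. This contradiction proves the claim.

**Conclusion.** Given a large $M$, take $n=\lfloor M^{1/C}\rfloor$. Pad the game to $M$ agents by adding agents who have a constant table and affect no one. By the claim and Lemma B.2, an algorithm with at most $2^n-2$ queries succeeds with probability $e^{-\Omega(n^2)}$ over its coins and the secrets. The same bound holds for some fixed choice of secrets. Item 2 follows with $c=1/(2C)$. □

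## D Proof of Theorem 2

Fix an agent and omit its index. Let $Y_t:=\sum_j\lambda_{t,j}B_j$. Then $Y_0=\epsilon/2$, and eq. (3) gives
$$Y_{t+1}-Y_t=\frac1T\lambda_t^\top\widehat V_t\le\frac1T\lambda_t^\top V(\pi_t).\tag{12}$$

**Duality gap.** A feasible modification of $\bar\pi$ is a family $(\phi_t)$ with $\frac1T\sum_tV_j(\phi_t\circ\pi_t)\le B_j$ for all $j\ge1$. Costs are nonnegative and $\lambda_t\le\lambda_T$ entrywise, so
$$\frac1T\sum_t\lambda_t^\top V(\phi_t\circ\pi_t)\le Y_T .$$
Averaging eq. (2) over $t$ and using eq. (12), we find
$$\frac1T\sum_t\big(V_0(\phi_t\circ\pi_t)-V_0(\pi_t)\big)\le\frac\epsilon2+Y_T-(Y_T-Y_0)=\epsilon .$$

**Overspending.** Apply eq. (2) to a feasible modification of $\pi_t$, which exists by Assumption 1. Its Lagrangian value $V_{\lambda_t}$ is at least $-Y_t$. Hence
$$\lambda_t^\top V(\pi_t)\le Y_t+H+\epsilon/2 .$$
By eq. (12), the right side grows by a factor of at most $1+1/T$ per iteration. Therefore
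$$Y_t\le e(H+\epsilon)\le2eH\qquad\text{for all }t\le T.\tag{13}$$

It follows that $\lambda_{T,j}/\lambda_{0,j}\le4edH/\epsilon=e^\Lambda$. Put $x_t:=\widehat V_{t,j}/B_j\in[0,L]$. Using $\ln(1+y)\ge y/(1+y)$, we get
$$\frac1T\sum_tx_t\le\Big(1+\frac LT\Big)\sum_t\ln\Big(1+\frac{x_t}T\Big)\le\Big(1+\frac LT\Big)\Lambda\le\Lambda+1 .$$
By eq. (3), $V_j(\bar\pi)/B_j\le\Lambda+2\le\ln(dH/\epsilon)+5$. □

## E Proof of Corollary 5.1

As long as the earlier iterations have succeeded, the argument for eq. (13) gives $\sum_j\lambda^{(m)}_{t,j}\le2eL$. The surrogate rewards then lie in $[-2eL,1]$, an interval of length at most $7L$. After rescaling them to $[0,1]$, V-learning achieves eq. (2) with $\widetilde{\mathcal O}(L^2H^5SA^2\epsilon^{-2})$ episodes.

A further $\widetilde{\mathcal O}(L^2)$ episodes of $\pi_t$ estimate all costs to within $B/2$. Subtracting $B/2$ and truncating at zero gives eq. (3). Allow failure probability $q/(2T)$ for each of these two steps, and sum over the $T=\widetilde{\mathcal O}(L)$ iterations. □

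## F Proof of Theorem 3

By Theorem 1, it suffices to prove an online lower bound. We combine the rising prices of one-way trading [14] with the nested resources of online assignment [5].

**Parameters.** Let $\beta:=\zeta/4$ and $\epsilon_\zeta:=(\beta^2/2)^{1/\beta}$. For $\epsilon\le\epsilon_\zeta$ we have $\epsilon^\beta\le\beta^2/2$ and $\ln(d/\epsilon)>4/\zeta$. Put $\kappa:=(1-\zeta)\ln(d/\epsilon)$ and
$$U:=\Big\lfloor\frac{1-\beta}{\beta}\ln\frac d\epsilon\Big\rfloor,\qquad\theta_u:=\frac{e^{\beta(u-U)}}U,\qquad k_u:=\min\Big\{d,\Big\lfloor\frac1{U\theta_u}\Big\rfloor\Big\}\quad(u\in[U]).$$
Then $U\ge1$, $k_1\ge\dots\ge k_U=1$ and $Uk_u\theta_u\le1$. Set $B:=\theta_1$ and $\mathcal A:=\{0,\dots,d\}^U$.

For $u\in[U]$ and $\mathcal R\subseteq[d]$, define a table $\omega_{u,\mathcal R}$ as follows. An action $b$ with $b_u=j\in\mathcal R$ earns reward $1$, pays $B/\theta_u\le1$ on resource $j$, and pays nothing else. All other actions have zero reward and costs. Let $\Omega$ be the convex hull of these tables. It contains the zero table, and the action $(0,\dots,0)$ is free.

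With OPT as in eq. (1), define
$$\Gamma(\mu):=\max\Big\{\mathrm{OPT}(\bar\omega(\mu))-V_0(\mu)-\epsilon,\ \ \max_{j\ge1}\frac{V_j(\mu)}B-\kappa\Big\}.$$
If two tables differ entrywise by at most $x\le B$, then mixing in the free action with probability $x/B$ shows that their optimal values differ by at most $x+x/B$. So $\Gamma$ is continuous, and it is convex for a fixed mean table. Thus $\Gamma$ is admissible.

A modification may ignore its recommendation, so every $(\kappa,\epsilon)$-CE has $\Gamma(\pi)\le0$. It remains to prove that $\mathrm{val}(\Gamma)>0$.

**The adversary.** Suppose that an online strategy guarantees $\Gamma\le\xi$ for some $\xi>0$. Lay out its rounds as consecutive subintervals of $[0,1)$ of lengths $w_t$. Given a piecewise constant input $\omega(y)$, feed each round the average of $\omega(y)$ over its subinterval. Rounds of weight zero receive the zero table. The outcome is $\int_0^1p(y)\otimes\omega(y)\,dy$, where $p(y)$ depends only on the input before time $y$.

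Divide $[0,1)$ into $U$ equal phases. Order the resources uniformly at random. Let $\mathcal R_u$ be the first $k_u$ of them, and let $j^*$ be the first. For $\ell\in[U]$, *input $\ell$* shows $\omega_{u,\mathcal R_u}$ in each phase $u\le\ell$ and the zero table afterwards. The play in phase $u$ is the same for all inputs $\ell\ge u$, and depends only on $\mathcal R_1,\dots,\mathcal R_u$.

Let $X_{u,j}$ be the cost paid on resource $j$ in phase $u$ of these inputs, divided by $B$. Put $x_u:=\mathbb E X_{u,j^*}\ge0$. The reward in phase $u$ is $\theta_u\sum_{j\in\mathcal R_u}X_{u,j}$. Given $\mathcal R_1,\dots,\mathcal R_u$, the resource $j^*$ is uniform on $\mathcal R_u$. Hence the expected reward in phase $u$ is $k_u\theta_ux_u$. The cost guarantee on input $U$ gives
$$\sum_{u=1}^Ux_u\le\kappa+\xi.\tag{14}$$

**The benchmark.** For input $\ell$, draw an action $b$ as follows. For each $u<\ell$ and $j\in\mathcal R_u\setminus\mathcal R_{u+1}$, and also for $u=\ell$ and each $j\in\mathcal R_\ell$, set $b_u=j$ with probability $U\theta_u$. Otherwise set $b_u=0$. These probabilities are valid because $Uk_u\theta_u\le1$.

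Each resource is used in at most one phase, where its expected cost is $\frac1U\cdot U\theta_u\cdot B/\theta_u=B$. So this mixed action is feasible for the mean table of input $\ell$. With $\theta_0:=0$, its reward is
$$\sum_{u<\ell}(k_u-k_{u+1})\theta_u+k_\ell\theta_\ell=\sum_{u\le\ell}k_u(\theta_u-\theta_{u-1})\ge(1-e^{-\beta})\sum_{u\le\ell}k_u\theta_u .$$

**Combining the bounds.** Let $W_u:=\min\{d\theta_u,1/U\}$. This sequence is nondecreasing, and the definition of $k_u$ gives
$$1-U\theta_u\le k_u\theta_u/W_u\le1 .$$
The reward guarantee on input $\ell$ therefore implies
$$\sum_{u\le\ell}\big(W_ux_u-(1-e^{-\beta})k_u\theta_u\big)\ge-(\epsilon+\xi)\qquad\text{for every }\ell\in[U].$$
Sum by parts against the positive nonincreasing sequence $1/W_u$, and use $\sum_uU\theta_u\le1/(1-e^{-\beta})$. This yields
$$\sum_ux_u\ge(1-e^{-\beta})\sum_u(1-U\theta_u)-\frac{\epsilon+\xi}{W_1}\ge(1-e^{-\beta})U-1-\frac{\epsilon+\xi}{W_1}.\tag{15}$$
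Since $e^{\beta U}\le(d/\epsilon)^{1-\beta}$, we have
$$\epsilon/W_1\le U\max\{\epsilon,(\epsilon/d)^\beta\}\le U\beta^2/2 .$$

If $\mathrm{val}(\Gamma)\le0$, we may let $\xi\to0$ in eqs. (14) and (15). Using $1-e^{-\beta}\ge\beta-\beta^2/2$, we obtain
$$\kappa\ge\beta(1-\beta)U-1\ge(1-\beta)^2\ln\frac d\epsilon-2\ge\Big(1-\frac\zeta2\Big)\ln\frac d\epsilon-2>\kappa .$$
This contradiction shows that $\mathrm{val}(\Gamma)>0$. Item 2 of Theorem 1 with $\tau=0$ completes the proof. □

## G Proof of Corollary 5.2

Take the games of Theorem 3 with $d=1$, $\zeta=1/2$ and $\epsilon=\epsilon_{1/2}$, so that $\kappa\ge2$. In covering form, they satisfy Slater's condition of [13] with margin $B$. The violation measure used there is $W^{(m)}:=(V_1^{(m)}-B)_+/B$.

The claimed guarantee is a random policy with $\mathbb E D^{(m)}\le2\epsilon'$ and $\mathbb EW^{(m)}\le2\epsilon'$ for all $m$. For these games, the claimed number of samples is $\widetilde{\mathcal O}(\epsilon'^{-4})$.

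Switching to the free action with probability $W^{(m)}/(1+W^{(m)})$ is a feasible modification that loses at most $W^{(m)}$. Hence $D^{(m)}\ge-W^{(m)}$, and
$$\mathbb E\big[(D^{(m)})_++W^{(m)}\big]\le\mathbb E\big[D^{(m)}+2W^{(m)}\big]\le6\epsilon' .$$
Set $\epsilon'=\epsilon/(100M)$. By Markov's inequality and a union bound, the output is a $(2,\epsilon)$-CE with probability at least $0.94$ whenever the claimed bounds hold. The number of samples is polynomial in $M$, which contradicts Theorem 3. □
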